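# Tight Bounds on the Update Time for Streaming k Centers under a Black-Box Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many distances a single-pass algorithm must compute to approximate an optimal $k$-center of $n$ points within factor $2+\varepsilon$, when the metric is available only through a distance subroutine. Off-line, $k$ distances per point suffice. We prove that a streaming algorithm needs $\Omega(k/\varepsilon)$ distances per point on average, even if it is randomized and its memory is a $c\varepsilon/k$ fraction of the entire input, for a constant $c>0$. The bound holds for $\varepsilon\le 1/6$, $n\ge 2k/\varepsilon$, and points of at least $10\log_2 n$ bits. It applies to reporting the radius alone for $k\ge2$, and to reporting the centers alone for $k\ge3$. For fixed $k$, the bound for the radius persists until the memory holds a fraction of order $\varepsilon^{1/\lfloor k/2\rfloor}$ of the input. A deterministic algorithm with $O(k/\varepsilon)$ distances per point shows that the bound is tight.

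*Keywords:* Streaming algorithms; $k$-center; update time; lower bounds; time–space trade-offs.

## 1. Introduction

In the *$k$-center problem* we are given a set $P$ of $n$ points in a metric space, and we want to cover $P$ by $k$ balls of the smallest possible common radius $r^*$. In the *single-pass streaming model* the points arrive one at a time, and a point that has not been stored cannot be read again. A streaming algorithm is judged by its approximation factor, its space, and its *update time*, the time it spends per point.

Ahn, Kim, Kim and Son [1] showed that for constant $k$, factor $2+\varepsilon$ can be achieved under any metric with $O(d/\varepsilon)$ update time, where one distance costs $O(d)$ time. Their algorithm keeps $O(1/\varepsilon)$ candidate solutions and compares each new point with them. Only one candidate is finally used, and the static problem needs no factor $1/\varepsilon$ at all. One might therefore hope to avoid most of this work by binary search, sampling, or a large buffer.

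In this paper we show that the work is unavoidable, even with memory linear in $n$.

**Previous work in the static setting.** Gonzalez [7] and Hochbaum and Shmoys [9] gave 2-approximation algorithms for any metric. Gonzalez's farthest-first traversal computes at most $nk$ distances. Bateni *et al.* [2] proved that $\Omega(nk)$ distances are necessary for any bounded factor. To our knowledge, the resulting bound of $\Omega(k)$ distances per point was also the best lower bound on the update time of a streaming $(2+\varepsilon)$-approximation. By Gonzalez's algorithm, no static argument can improve it.

**Previous work on data streams.** Charikar *et al.* [3] gave an 8-approximation that stores $O(k)$ points. Guha [8] and McCutchen and Khuller [11] obtained factor $2+\varepsilon$ by keeping $O((1/\varepsilon)\log(1/\varepsilon))$ candidate solutions. Ahn *et al.* [1] removed the logarithm at the price of a factorial dependence on $k$. In Euclidean space, factors below 2 are possible for small $k$ [10].

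The streaming lower bounds we know of concern space. Guha [8] showed that a factor below 2 requires $\Omega(n)$ space in general metrics. Cohen-Addad *et al.* [4] and Giliberti *et al.* [6] proved space lower bounds for sliding windows. The proof in [6] hides a few altered points in a random phase of the stream and compares the run with a run on the unaltered stream. We use a comparison of the same kind. Our task differs in that the algorithm has ample room for all candidate solutions, and we must show that it has to *search* through them for a constant fraction of the points.

**Our results.** We consider randomized algorithms that receive points as $d$-bit strings, store $S\ge d$ arbitrary bits, and access the metric through a subroutine. Throughout, $0<\varepsilon\le1/6$. The lower bounds assume $n\ge2k/\varepsilon$ and $d\ge10\log_2n$.

Our main result (Theorem 1) is that $\Omega(nk/\varepsilon)$ distances must be computed whenever $S\le\varepsilon nd/(4800k)$. This holds for $k\ge2$ if only the radius is reported, and for $k\ge3$ if only the centers are reported. Both ranges of $k$ are best possible. Hence the update time of Ahn *et al.* is optimal for every constant $k\ge2$, and streaming costs a factor $\Omega(1/\varepsilon)$ in time over the static problem.

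With more centers, the bound tolerates more memory. For every integer $\ell\ge1$ with $k\ge2\ell$ (or $k\geq 2\ell+1$ for the centers), $\Omega(nk/(\ell\varepsilon))$ distances are needed whenever $S\le\varepsilon^{1/\ell}nd/(4800\ell k)$.

We complement these bounds with two algorithms. The first has amortized update time $O(kd/\varepsilon)$ for all $k$ (Theorem 3), so the main bound is tight. The second shows that very large memory does help. Let $\lambda=nd/S$ be the ratio of input size to memory size. For fixed $k\ge 2$ and $Cd/\varepsilon\le S\le nd/C$, where $C$ depends on $k$, the number of distances per point needed for the radius is
$$\Omega\big(\min\{1/\varepsilon,\ \lambda^{\lfloor k/2\rfloor}\}\big)\quad\text{and}\quad O\big(\min\{1/\varepsilon,\ \lambda^{k-1}\}\big)$$
(Corollary 1). These bounds agree for $k=2$.

Table 1. Results for a black-box metric in which one distance costs $\Theta(d)$ time. A star denotes an amortized bound. An additive term that vanishes on long streams is omitted from Guha's update time.

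| | Source | Factor | Space | Update time |
|---|---|---|---|---|
| Upper | Gonzalez [7] (static) | $2$ | $O(nd)$ | $O^*(kd)$ |
| | Guha [8] | $2+\varepsilon$ | $O((kd/\varepsilon)\log(1/\varepsilon))$ | $O^*((kd/\varepsilon)\log(1/\varepsilon))$ |
| | Ahn *et al.* [1] | $2+\varepsilon$ | $O((k+3)!\,2^kd/\varepsilon)$ | $O((k+3)!\,d/\varepsilon)$ |
| | Theorem 3 | $2+\varepsilon$ | $O(kd/\varepsilon)$ | $O^*(kd/\varepsilon)$ |
| Lower | Bateni *et al.* [2] | any | any | $\Omega^*(kd)$ |
| | Theorem 1 | $2+\varepsilon$ | up to $\varepsilon nd/(4800k)$ bits | $\Omega^*(kd/\varepsilon)$ |

## 2. Preliminaries

The input is a sequence $P=(p_1,\dots,p_n)$ of points of $\{0,1\}^d$, and $\{0,1\}^d$ carries an unknown metric. A *call* takes any two strings $p,q\in\{0,1\}^d$ and returns their distance $|pq|$. We write $[m]=\{1,\dots,m\}$.

The *radius problem* asks for a number in $[r^*,(2+\varepsilon)r^*]$. The *center problem* asks for at most $k$ points of the space such that every input point is within $(2+\varepsilon)r^*$ of one of them. The algorithms of [1] solve both problems.

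An *$(S,T)$-algorithm* keeps a state of $S\ge d$ bits between arrivals and makes at most $T$ calls in total. It has free access to $n$, $k$, $d$, $\varepsilon$, the index of the current point, and a random string. Its computation is otherwise unrestricted. It answers once, after the last arrival. For every metric and input fixed in advance, the answer must be correct with probability at least $3/5$. By Markov's inequality, an algorithm with success probability $2/3$ and $T$ expected calls yields an $(S,15T)$-algorithm.

An *instance* is a metric on an ordered set of $n$ points in which all distances between distinct points lie in $[1/2,3/2]$. To turn an instance into an input, we give its points distinct *names* in $\{0,1\}^d$, chosen uniformly at random. Every unused string is placed at distance $3/2$ from all other strings, which preserves the triangle inequality. Unused strings are no better than input points as centers, so our lower bounds also hold for the discrete problem, in which centers must belong to $P$.

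**Overview.** In Sec. 3 we construct pairs of instances, *plain* and *planted*, that differ only at a few points and require different answers. In Sec. 4 we show that an algorithm with limited memory can tell them apart only by solving one of many independent search problems, before it learns which one matters. It must therefore solve a constant fraction of them. Section 5 gives the two algorithms, and Sec. 6 concludes.

## 3. The Lower Bound: Hard Instances

We first describe the idea for $k=2$. A large group of points $G_0$ arrives. It is followed by large groups $G_1,\dots,G_L$ at increasing distances from $G_0$, like the layers of [1], and then by a set $X$. The last points of the stream reveal an index $J$ and force the clusters
$$G_0\cup\dots\cup G_{J-1}\qquad\text{and}\qquad G_J\cup\dots\cup G_L\cup X.$$
A forgotten point of $G_0$ may be far from all later groups, and so may a forgotten point of $G_J$. In that case the centers must come from $G_0$ and $G_J$, and the answer depends on whether every point of $X$ is near $G_J$. Since $J$ is unknown while $X$ arrives, a typical point of $X$ has to be compared with $\Omega(L)$ groups.

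The general construction adds two features. It uses $h$ copies of every group, so that each comparison becomes a search among $h$ possibilities. It also arranges the groups in a tree, so that many groups can arrive together and the algorithm may be given more memory.

**Parameters.** Let $h,t,D,L,M$ be positive integers. Take an ordered rooted tree with $L$ leaves, all at depth $D$, in which every node has at most $t$ children. *If $h\ge2$, we require that every leaf be an only child.* Nodes of equal depth are ordered from left to right, and the leaves are numbered $1,\dots,L$ in this order. Let $\kappa=(2D-1)h+1$. We assume
$$L\le\frac1{6\varepsilon},\qquad n\ge\max\Big\{12DhM,\ \frac{2k}{\varepsilon}\Big\},\qquad k\ge\begin{cases}\kappa&\text{for the radius problem,}\\ \kappa+h&\text{for the center problem.}\end{cases}\tag{1}$$
Let $\tau_j=1+3(j-1)\varepsilon$ and $r_j=\tau_j/2$. Then $\tau_{L+1}\le3/2$, and $r_j+\varepsilon<3/4$ for $j\le L$.

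**The stream.** The root has a group $G_0$ of $M$ points. Every other node $w$ has $h$ groups $G(w,1),\dots,G(w,h)$. Each has $\lceil M\,m(w)/L\rceil$ points, where $m(w)$ is the number of leaves in the subtree of $w$. The points arrive in the following *blocks*.

1. The group $G_0$.
2. For $(i,b)\in[D]\times[t]$ in lexicographic order, one block containing all groups of all depth-$i$ nodes that are the $b$-th child of their parent.
3. A set $X$, whose size makes the total number of points $n$.
4. A block of $M+\kappa-1$ *hubs*.
5. A block of $k-\kappa$ *singletons*.

Items 1–3 form the *prefix*, and items 4 and 5 form the *tail*. The number of points outside $X$ is at most
$$2M+Dh(M+L)+k\le3DhM+k/(3\varepsilon)\le n/2 .$$
Hence $|X|\ge n/2\ge M$. Every $x\in X$ has *labels* $a_1(x),\dots,a_L(x)\in[h]$. All labels are independent and uniformly random, and they are not given to the algorithm.

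**Levels.** Let $j\in[L]$, and let $v_0,v_1,\dots,v_D$ be the path from the root to leaf $j$. *Level $j$* is the following partition of the prefix into $\kappa$ *classes*, some of which may be empty. Here $a\in[h]$ and $1\le i<D$.

- The *core* consists of $G_0$ and all groups of nodes that lie to the left of the path.
- $A_{i,a}$ consists of $G(v_i,a)$ and the groups $G(w,a)$ of all depth-$(i+1)$ nodes $w$ whose parent is to the right of $v_i$.
- $R_{i,a}$ consists of the groups $G(w,a)$ of all right siblings $w$ of $v_i$.
- $A_{D,a}$ consists of $G(v_D,a)$, the groups $G(w,a)$ of all right siblings $w$ of $v_D$, and all $x\in X$ with $a_j(x)=a$.

Distinct points of $X$ are at distance 1. Any other two prefix points are at distance $\tau_j$, where $j$ is the first level at which they share a class, or at distance $3/2$ if they never do. Thus every class of level $j$ has diameter at most $\tau_j$.

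**Plain instances.** For $J\in[L]$, the *plain instance* $I_J$ extends these distances to the tail. The core of level $J$ receives $M$ hubs, and every other class of level $J$ receives one. A class together with its hubs is a *cluster*. Let $U$ be a set of $h$ singletons for the center problem, and let $U=\emptyset$ for the radius problem.

- A hub is at distance $r_J$ from every other point of its cluster.
- A point of $U$ is at distance $\tau_J+\varepsilon$ from the other points of $U$ and from all points of the core cluster.
- All other distances involving a tail point are $3/2$.

The instances $I_1,\dots,I_L$ agree on the prefix.

**Planted instances.** From now on, $v_0,\dots,v_D$ is the path to leaf $J$, and classes belong to level $J$ unless stated otherwise. Choose the following *hidden points* independently and uniformly: $y_0\in G_0$, $y_{i,a}\in G(v_i,a)$ for all $i\in[D]$ and $a\in[h]$, and $x^*\in X$. Split them into $h$ *chains*. Chain $a$ contains $y_{1,a},\dots,y_{D,a}$, and chain 1 also contains $y_0$ and $x^*$. The points of a chain lie in different blocks. Finally choose a uniformly random hub $z$ of the core, which we do not count as hidden.

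The *planted instance* $I'_J$ is obtained from $I_J$ by three changes.

- **(C1)** The distance from a hidden point to any point of a later block becomes $3/2$, except that it becomes $1/2$ if the two points are in the same chain.
- **(C2)** The distance from $x^*$ to any non-hidden point of $G(v_D,a_J(x^*))$ becomes $3/2$.
- **(C3)** The distance from $z$ to any point of $U$ becomes $r_J+\varepsilon$.

**Lemma 1.** *Both $I_J$ and $I'_J$ satisfy the triangle inequality.*

**Proof.** All distances lie in $[1/2,3/2]$, so $|pq|+|qp'|<|pp'|$ is possible only if $|pq|<1$ and $|qp'|<1$. In $I'_J$, a hidden point is at distance less than 1 only from points of its chain. So if one of the three points is hidden, all three sides have length $1/2$.

Otherwise each of $pq$ and $qp'$ either joins a hub to a point of its cluster or is a pair of (C3). If both are of the first kind, then $p$ and $p'$ are in one cluster and $|pp'|\le\tau_J=2r_J$. If at least one is of the second kind, then each of $p,p'$ is in the core cluster or in $U$, and $|pp'|\le\tau_J+\varepsilon\le|pq|+|qp'|$. □

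A *transversal* consists of all singletons and exactly one point of each cluster, called the *center* of that cluster. It has $k$ points.

**Lemma 2.** *Let $C$ be a transversal that contains no hidden point. In $I'_J$, some hidden point is at distance at least $\tau_{J+1}$ from every point of $C$.*

**Proof.** Suppose that every hidden point has a point of $C$ at distance less than $\tau_{J+1}$. By (C1), that point does not lie in a later block than the hidden point. Applying this to $y_0$ shows that the center of the core lies in $G_0$.

We prove by induction on $i$ that the center of $A_{i,a}$ lies in $G(v_i,a)$. Let $c\in C$ satisfy $|c\,y_{i,a}|<\tau_{J+1}$. Since $c$ is not in a later block, it belongs to a group of a node $w$ of depth at most $i$, and its distance to $y_{i,a}$ is the same as in $I_J$. Hence $c$ and $y_{i,a}$ share a class at some level $j\le J$. That class is not the core, because $v_i$ is not to the left of the path to leaf $j$. It follows that $w$ is a non-root node of depth $i-1$ or $i$, and that $c\in G(w,a)$.

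The node $w$ is not to the left of the path to leaf $J$, since otherwise $c$ would be the center of the core. This excludes depth $i-1$: groups of depths $i-1$ and $i$ share a class other than the core only if the parent of the deeper node is to the right of the other node, which would put $w$ to the left of $v_{i-1}$.

So $w$ has depth $i$ and is not to the left of $v_i$. It is not a right sibling of $v_i$, because right siblings arrive in later blocks. If the parent of $w$ were to the right of $v_{i-1}$, then $i\ge2$ and $c$ would be the center of $A_{i-1,a}$, contrary to the induction hypothesis. Therefore $w=v_i$, which completes the induction.

Now every $c\in C$ lies in the tail, in a group of depth less than $D$, or in some $G(v_D,a)$. In each case $|cx^*|=3/2$. For the tail this is (C1). Groups of depth less than $D$ never share a class with $x^*$. For $a=a_J(x^*)$ it is (C2). For $a\ne a_J(x^*)$ we have $h\ge2$, so leaves have no siblings and $G(v_D,a)$ never shares a class with $x^*$. Since $\tau_{J+1}\le3/2$, this contradicts our supposition for $x^*$. □

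**Lemma 3.** *No answer to the radius problem is correct for both $I_J$ and $I'_J$. An answer to the center problem that is correct for both contains a hidden point.*

**Proof.** In $I_J$, one hub of each cluster and the singletons give $r^*\le r_J$. Also $(2+\varepsilon)r_J<\tau_J+\varepsilon$.

Consider the radius problem, where $U=\emptyset$. In $I'_J$, the points at distance less than $3/2$ from a hub are the non-hidden points of its cluster. The only such point for a singleton is the singleton itself. So any $k$ centers achieving a radius below $3/2$ form a transversal without hidden points. By Lemma 2, the optimal radius of $I'_J$ is at least $\tau_{J+1}$. This exceeds every correct answer for $I_J$.

Consider the center problem. A correct answer for $I_J$ covers all hubs and singletons within less than $\tau_J+\varepsilon$, so it is a transversal. If it contains no hidden point, its radius in $I'_J$ is at least $\tau_{J+1}$ by Lemma 2. On the other hand, $I'_J$ is covered within $r_J+\varepsilon$ by the following $k$ points: $z$, the hubs of the other clusters, the singletons outside $U$, and one point of each chain. Since
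$$(2+\varepsilon)(r_J+\varepsilon)=\tau_J+2\varepsilon+\varepsilon(r_J+\varepsilon)<\tau_{J+1},$$
the answer is wrong for $I'_J$. □

## 4. The Lower Bound: Counting the Calls

Fix an $(S,T)$-algorithm, and assume $d\ge10\log_2n$ and $n\ge2k/\varepsilon\ge24$. All bounds proved below are at most $n^2$, so we may assume $T\le n^2$. A run *mentions* a string when it passes the string to a call or outputs it as a center. A run makes at most $2T+k\le3n^2$ mentions. Let
$$s=\lceil2S/d\rceil+1\le4S/d .$$

We first show that the algorithm behaves as if it stored fewer than $s$ points, however it encodes its state. The proof is a compression argument in the style of Gennaro and Trevisan [5].

**Lemma 4.** *Fix the random string, an index $c<n$, and at most $n$ instances that agree on their first $c$ points. Run the algorithm on each of them with the same random names. With probability at least $1-2n^{-5}$, both of the following hold.*

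*(a) No run mentions an input point before it arrives.*

*(b) In all runs together, fewer than $s$ of the first $c$ points are mentioned after the arrival of $p_{c+1}$.*

**Proof.** Condition on the history of one run up to some mention, with no violation of (a) so far. The names of the future points are uniformly distributed among the strings that have neither arrived nor been mentioned. There are at least $2^{d-1}$ such strings, so the mention violates (a) with probability at most $2n/2^d$. There are at most $3n^3$ mentions in all. Hence (a) fails with probability at most $6n^4/2^d\le n^{-5}$.

Now consider a naming that satisfies (a) but not (b). By (a), all runs have the same state after processing $p_c$. List the subsequent mentions, run after run, and select $s$ of the first $c$ points that occur in the list. Record

- the common state,
- for each selected point, its index and its first position in the list, and
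- the names of the other $n-s$ points.

This record determines the naming. Indeed, we can replay the runs from the common state. At each recorded position we learn a missing name. At any other position, the string mentioned is either a name we already know or an unused string. So every call can be answered from the fixed instances.

The names of $n-s$ points extend to a full naming in at least $(2^d-n)^s$ ways. The fraction of namings that satisfy (a) but not (b) is therefore at most
$$2^S\Big(\frac{n\cdot3n^3}{2^d-n}\Big)^s\le2^S\Big(\frac{n^5}{2^d}\Big)^s\le2^{S-sd/2}\le2^{-d/2}\le n^{-5}.\qquad\square$$

**The experiment.** Set $M=50Dts$ and assume (1). Choose the random string, the names, the labels, and a uniform $J\in[L]$, all independently. Then choose the hidden points and $z$.

The *prefix run* is the part of the run on $I_J$ before the tail arrives, cut off just before any call that mentions a future input point. It is determined by the random string, the names and the labels, and it does not depend on $J$. A *test of $(x,j)$*, for $x\in X$ and $j\in[L]$, is a call of the prefix run on $x$ and a point of a group $G(\text{leaf }j,a)$. The test *succeeds* if $a=a_j(x)$.

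**Lemma 5.** *With probability at least $1/10$, some test of $(x^*,J)$ succeeds.*

**Proof.** A run *recalls* a point if it mentions the point after a point of a later block has arrived. Let $Y$ be the set of prefix points recalled in at least one of the runs on $I_1,\dots,I_L$.

Apply Lemma 4 to $I_1,\dots,I_L$ at the end of each of the at most $Dt+2\le3Dt$ nonempty prefix blocks. If $U\ne\emptyset$, also apply it to $I_J$ alone at the end of the block of hubs. The probability that any application fails is at most $2n^{-4}<0.02$. If none fails, then $|Y|\le3Dts$. Moreover, the run on $I_J$ mentions no future point and, if $U\neq\emptyset$, recalls fewer than $s$ hubs.

The set $Y$ is independent of $J$ and of the hidden points. A given point of $G(w,a)$ is hidden with probability
$$\frac{m(w)}{L}\cdot\frac1{\lceil M\,m(w)/L\rceil}\le\frac1M,$$
and the same bound holds for points of $G_0$ and $X$. Given $J$ and the run on $I_J$, the hub $z$ is uniform among $M$ hubs. Call the outcome *bad* if an application of Lemma 4 fails, or a hidden point lies in $Y$, or $U\ne\emptyset$ and the run on $I_J$ recalls $z$. Then
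$$\Pr[\text{bad}]\le0.02+\frac{3Dts+s}{M}\le0.1 .$$

Suppose that the outcome is not bad and no test of $(x^*,J)$ succeeds. Then the run on $I_J$ makes no call on a changed pair. A call on a pair of (C1) would recall a hidden point, and a call on a pair of (C3) would recall $z$. A call on a pair of (C2) would be a successful test if made before the tail, and would recall $x^*$ otherwise.

The runs on $I_J$ and $I'_J$ are therefore identical. Their output contains no hidden point, since outputting a prefix point recalls it. By Lemma 3, one of the two runs errs. Each errs with probability at most $2/5$. So a test of $(x^*,J)$ succeeds with probability at least $1-4/5-0.1=1/10$. □

**Lemma 6.** *If (1) holds with $M=50Dts$, then $T\ge nhL/400$.*

**Proof.** Fix a pair $(x,j)$, the random string, the names, and all labels except $a_j(x)$. Let $f$ be the fraction of the $h$ values of $a_j(x)$ for which some test of $(x,j)$ succeeds. The *rank* of such a value is the number of tests of $(x,j)$ up to and including the first success.

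We claim that different values have different ranks. We may assume $h\ge2$, so leaves have no siblings. Then the only prefix distances that depend on $a_j(x)$ are those from $x$ to the groups $G(\text{leaf }j,a)$. They equal $\tau_j$ if $a=a_j(x)$ and $3/2$ otherwise. The prefix runs for two values $a\ne a'$ thus make the same calls up to and including the first test of $(x,j)$ that involves copy $a$ or copy $a'$. This test succeeds in exactly one of the two runs, which proves the claim.

Averaged over $a_j(x)$, the number of tests of $(x,j)$ is therefore at least
$$\frac{1+2+\dots+fh}{h}\ge\frac{hf^2}{2}.$$
Now average over the remaining randomness and over a uniform pair $(x,j)$. The pair $(x^*,J)$ is uniform and independent of the prefix run, so Lemma 5 gives $\mathbb E[f]\ge1/10$. A call is a test of at most one pair. Hence
$$T\ge|X|\,L\cdot\frac h2\,\mathbb E[f^2]\ge\frac n2\cdot L\cdot\frac h2\cdot\frac1{100}.\qquad\square$$

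It remains to choose the tree. For $L\le t^\ell$, take the first $L$ leaves of the complete $t$-ary tree of depth $\ell$, together with their ancestors. If $h=1$ we use this tree, and $D=\ell$. If $h\ge2$ we attach one child to every leaf, and $D=\ell+1$. Recall that $\lambda=nd/S$. Since $s\le4n/\lambda$, the condition $n\ge12DhM$ in (1) follows from
$$\lambda\ge2400\,D^2ht.\tag{2}$$

**Theorem 1.** *Let $0<\varepsilon\le1/6$, $n\ge2k/\varepsilon$ and $d\ge10\log_2n$, and let $\ell\ge1$ be an integer. Consider an $(S,T)$-algorithm for the radius problem with $k\ge2\ell$, or for the center problem with $k\ge2\ell+1$. Then*
$$S\le\frac{\varepsilon^{1/\ell}\,nd}{4800\,\ell k}\qquad\text{implies}\qquad T\ge\frac{nk}{38400\,\ell\varepsilon}.$$
*In particular, $S\le\varepsilon nd/(4800k)$ implies $T=\Omega(nk/\varepsilon)$.*

**Proof.** Let
$$L=\Big\lfloor\frac1{6\varepsilon}\Big\rfloor\ge\frac1{12\varepsilon},\qquad t=\lceil\varepsilon^{-1/\ell}\rceil\le2\varepsilon^{-1/\ell},\qquad h=\max\Big\{1,\Big\lfloor\frac{k-1}{2\ell+2}\Big\rfloor\Big\}.$$
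Then $L\le t^\ell$. If $h=1$ then $\kappa=2\ell$, and if $h\ge2$ then $\kappa+h=2(\ell+1)h+1\le k$. In both cases the condition on $k$ in (1) holds, $Dh\le k/2$, and $D\le2\ell$. Hence $D^2ht\le2\ell k\varepsilon^{-1/\ell}$, and the assumption on $S$ gives (2). Finally $k\le(h+1)(2\ell+2)\le8h\ell$, so Lemma 6 gives the bound. □

**Theorem 2.** *Under the assumptions of Theorem 1 on $\varepsilon,n,d,\ell$ and $k$, every $(S,T)$-algorithm satisfies*
$$T\ge\frac n{400}\,\min\Big\{\Big\lfloor\frac1{6\varepsilon}\Big\rfloor,\ \Big\lfloor\frac{\lambda}{2400\,\ell^2}\Big\rfloor^{\ell}\Big\}.$$

**Proof.** Let $t=\lfloor\lambda/(2400\ell^2)\rfloor$. If $t=0$ there is nothing to prove. Otherwise apply Lemma 6 with $h=1$, $D=\ell$, and $L$ equal to the minimum in the statement. □

**Remarks.** The ranges of $k$ for $\ell=1$ cannot be extended. Maintaining the point farthest from $p_1$ takes $O(1)$ calls per point. This gives factor 2 for both problems when $k=1$, and by [7] for the center problem when $k=2$.

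In the model of [4, 6], an algorithm may keep unlimited side information, but it may pass only stored points to a call and output only stored points. If it stores fewer than $s$ points between arrivals, the conclusions of Lemma 4 hold by definition. Both theorems therefore hold in that model too, with $\lambda$ replaced by $n/s$.

## 5. Upper Bounds

Both algorithms in this section are deterministic, choose their centers from $P$, and report a radius within which the centers cover $P$. A *step* is a call, the copying of a point, or an arithmetic operation, including rounding a logarithm to an integer. It takes $O(d)$ time.

### 5.1. *The case of small memory*

We run the usual greedy scan for all thresholds, as in [8, 9, 11]. A farthest-first traversal [7] lets us skip most of the work.

**Data structures.** Let $\beta=1+\varepsilon/2$, and call the integer powers of $\beta$ *thresholds*. The *scan* of a sequence $Z$ at threshold $\tau$ takes each point whose distance to all previously taken points exceeds $\tau$. Let $C_\tau(Z)$ be the points taken.

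If $Z$ has more than $k$ distinct points, let $\theta(Z)$ be the largest threshold at which more than $k$ points are taken. Then $\theta(P)<2r^*$, because two of these points lie in one optimal ball. So $C_{\beta\theta(P)}(P)$, with radius $\beta\theta(P)$, is a $(2+\varepsilon)$-approximation.

The *kernel* $\ker(Z)$ is the subsequence formed by the first $k+1$ points of $C_{\theta(Z)}(Z)$ and the sets $C_\tau(Z)$ for all thresholds $\tau>\theta(Z)$. If $Z$ has at most $k$ distinct points, the kernel consists of their first occurrences.

**Update.** Deleting a point that a scan skips does not affect that scan. Hence replacing a prefix $Z$ by its kernel changes neither the scans above $\theta(Z)$ nor the first $k+1$ points taken at $\theta(Z)$. (If $Z$ has at most $k$ distinct points, it changes no scan.) It therefore changes neither the kernel nor the answer of the whole sequence, and the following algorithm is correct.

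**Algorithm** BufferedScan
*Input.* Points $p_1,\dots,p_n$ and parameters $k$ and $\varepsilon$
*Output.* At most $k$ centers and a radius

1. $Z\leftarrow$ the empty sequence
2. **for** $i\leftarrow1$ **to** $n$
3. &emsp;append $p_i$ to $Z$
4. &emsp;**if** $i=n$ or $\lceil k/\varepsilon\rceil$ divides $i$ **then** $Z\leftarrow\ker(Z)$
5. **if** $|Z|\le k$ **then return** $Z$ and $0$
6. **return** $C_{\beta\theta(Z)}(Z)$ and $\beta\theta(Z)$

**Lemma 7.** *The kernel of a sequence $Z$ of $m$ points has $O(k/\varepsilon)$ points. It can be computed in $O(mk/\varepsilon)$ steps with $O(m+k/\varepsilon)$ additional words.*

**Proof.** Compute the first $k+1$ points $g_1,\dots,g_{k+1}$ of a farthest-first traversal of $Z$. Let $\delta_1=\infty$, let $\delta_i$ be the distance from $g_i$ to $\{g_1,\dots,g_{i-1}\}$, and let $\delta=\delta_{k+1}$. The values $\delta_i$ are nonincreasing. We may assume $\delta>0$, since otherwise $Z$ has at most $k$ distinct points.

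For $\tau<\delta/2$, no ball of radius $\tau$ contains two of $g_1,\dots,g_{k+1}$. Hence $\theta(Z)\ge\delta/(2\beta)$. We scan the $O(1/\varepsilon)$ thresholds in $[\delta/(2\beta),2\delta)$ directly, stopping each scan at $k+1$ points. This takes $O(mk/\varepsilon)$ steps and contributes $O(k/\varepsilon)$ points.

For $\tau\ge2\delta$, let the *net* be $\{g_i:\delta_i>\tau/2\}$. It has at most $k$ points and covers $Z$ within $\tau/2$. Assign each point to the *cell* of its nearest net point. A cell has diameter at most $\tau$, so the scan takes at most one point from it. If we treat the thresholds in decreasing order, the cells can be maintained in $O(mk)$ steps in total.

Call a net point $g_i$ *active* if $\delta_i\le4\tau$, and let $\alpha_\tau$ be the number of active points. Since $g_i$ is active only for $\tau\in[\delta_i/4,2\delta_i)$, we have
$$\sum_{\tau\ge2\delta}\alpha_\tau=O(k/\varepsilon).\tag{3}$$
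Inactive net points are more than $4\tau$ apart. So every net point $g$ has at most one inactive net point within $2\tau$, which we call its *partner*. An inactive point is its own partner, and all partners are found in $O(k(1+\alpha_\tau))$ steps.

Two points within $\tau$ of each other have net points within $2\tau$ of each other. Thus a point in the cell of $g$ needs to be compared only with the points taken from the active cells and from the cell of the partner of $g$. The scan costs $O(m(1+\alpha_\tau))$ steps. If $\alpha_\tau=0$, it takes exactly the first point of each cell, so among such thresholds one scan for each of the at most $k$ nets suffices. By (3), the total is $O(mk/\varepsilon)$ steps.

It remains to count the points taken for $\tau\ge2\delta$. A net point with another net point within $2\tau$ is active or is the partner of an active point. The cells of such net points contribute at most $2\alpha_\tau$ points, which sums to $O(k/\varepsilon)$. Any other cell is farther than $\tau$ from the rest of $Z$. The scan takes its first point, which is farther than $2\delta$ from all earlier points. Points with this property are pairwise more than $2\delta$ apart, and $k$ balls of radius $\delta$ cover $Z$. So there are at most $k$ of them over all thresholds. □

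By Lemma 7, BufferedScan always holds $O(k/\varepsilon)$ points. It spends $O(k^2/\varepsilon^2)$ steps once per $\lceil k/\varepsilon\rceil$ arrivals, and $O(\min\{n,k/\varepsilon\}\cdot k/\varepsilon)$ steps at the end.

**Theorem 3.** *For every $k\ge1$ and $0<\varepsilon\le1/6$,* BufferedScan *computes the centers and the radius of a $(2+\varepsilon)$-approximation in a single pass. It uses $O(kd/\varepsilon)$ space and $O(kd/\varepsilon)$ amortized update time under any metric in which a distance takes $O(d)$ time.*

### 5.2. *The case of large memory*

When a large part of the stream fits in memory, we apply the farthest-first traversal to each part and try all ways of distributing the centers among the parts. A related use of buffered blocks appears in [6].

**Theorem 4.** *Let $B\ge1$ and $b=\lceil n/B\rceil$. The centers and the radius of a 2-approximation can be computed in a single pass with $B+O(k(b+1)^{k-1})$ stored points and $O(k(b+1)^{k-1})$ calls per point, amortized.*

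**Proof.** Split the stream into $b$ parts of at most $B$ points, and buffer one part at a time. Keep a candidate for each vector $(e_1,\dots,e_b)$ of nonnegative integers with sum at most $k-1$. There are at most $(b+1)^{k-1}$ such vectors.

Every candidate starts as $\{p_1\}$. On part $i$, it adds the point of the part farthest from its current centers, and does so $e_i$ times. It then records the largest distance from a point of the part to its current centers. Its radius is the largest distance recorded so far, stored as a pair of points. Each candidate costs $O(k)$ calls per point and covers $P$ within its radius. We return the candidate of smallest radius.

Consider the process that, in every part, keeps adding the farthest point as long as its distance exceeds $2r^*$. Its centers are pairwise more than $2r^*$ apart, so there are at most $k$ of them. The process thus coincides with one of the candidates, whose radius is at most $2r^*$. □

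**Corollary 1.** *For every fixed $k\ge2$ there is a constant $C$ with the following property. Let $0<\varepsilon\le1/6$, $d\ge10\log_2n$ and $Cd/\varepsilon\le S\le nd/C$. Then the least $T$ for which the radius problem has an $(S,T)$-algorithm satisfies*
$$T/n=\Omega\big(\min\{1/\varepsilon,\ \lambda^{\lfloor k/2\rfloor}\}\big)\qquad\text{and}\qquad T/n=O\big(\min\{1/\varepsilon,\ \lambda^{k-1}\}\big).$$
*In particular, $T=\Theta(\min\{n/\varepsilon,\ n^2d/S\})$ for $k=2$.*

**Proof.** For large $C$ we have $n\ge2k/\varepsilon$ and $\lambda\ge2400k^2$, and the lower bound is Theorem 2 with $\ell=\lfloor k/2\rfloor$. For the upper bound, use Theorem 3 if $\lambda^{k-1}\ge1/\varepsilon$. Otherwise use Theorem 4 with $B=\lfloor S/(2d)\rfloor$. Then $b=O(\lambda)$, and the $O(\lambda^{k-1})=O(1/\varepsilon)$ candidates fit in the other half of the memory. Both algorithms keep only lists of points between arrivals, so their states have at most $S$ bits. □

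## 6. Conclusions

We determined the amortized update time of a single-pass $(2+\varepsilon)$-approximation to the $k$-center problem under a black-box metric. Under the assumptions of Theorem 1, it is $\Theta(k/\varepsilon)$ distance computations for every memory size from $O(kd/\varepsilon)$ bits up to $\varepsilon nd/(4800k)$ bits. Thus the factorial in the update time of Ahn *et al.* can be reduced to $k$, while the factor $1/\varepsilon$ cannot be reduced at all.

Two questions remain. For fixed $k\ge3$, we have placed the exponent of $\lambda$ in the trade-off between $\lfloor k/2\rfloor$ and $k-1$, but we have not determined it. Also, our lower bound depends on the metric being a black box, so it does not apply to algorithms that exploit a particular norm. It would be interesting to know which norms admit a faster update.
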